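# Hidden gradient certificates and the cost of estimating learnability in large-margin classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The best squared error of a linear predictor can often be estimated from far fewer labels than are needed to find a good predictor. It has been open whether the losses used in classification allow such savings when the data are only assumed to be bounded. We prove that they do not. For features in the unit ball and weights of norm at most $B$, the minimax error of estimating the optimal hinge risk from $n$ labels is of order $\min\{1,B/\sqrt n\}$. The training loss is therefore optimal up to a constant. The lower bound holds even when the feature distribution is known and the labels are deterministic and queried adaptively. We also show that $\Omega(1/\gamma^2)$ random labels are needed to distinguish data with margin $\gamma$ from data on which no linear predictor lowers any convex surrogate risk by more than one percent. In contrast, $O(B)$ labels distinguish large from small improvements when the loss has extended convexity and smoothness of order two. This test rests on bounding the excess risk by a gradient norm plus an additive relaxation.

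## 1. Introduction

Before paying for a large labelled dataset, one would like to know how well a model trained on it could perform. Kong and Valiant (2018) call this *estimating learnability*. For linear regression with well-behaved features in dimension $d$, about $\sqrt d$ examples suffice when the covariance is known, although learning needs order $d$.

Classification is less well understood. The results of Kong and Valiant assume Gaussian features and a logistic model. Their first open direction (Section 1.4 of their paper) asks about other losses and more general settings, and they expect that classification will require stringent assumptions. We study this question in the standard setting of support vector machines and kernel methods: $\|x\|\le1$, $\|\theta\|\le B$, and an arbitrary distribution. Learning to accuracy $\varepsilon$ then takes order $B^2/\varepsilon^2$ labels. Can the optimal risk be estimated from asymptotically fewer?

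Our test with $O(B)$ labels uses an idea of Qi, Gong and Li (2024). They bound the curvature of a loss by powers of a norm, up to additive relaxation factors, and use convex conjugation to bound the excess risk by gradient norms. This is useful for estimation because the norm of a gradient is cheaper to estimate than the gradient itself. For the hinge and logistic losses the lower curvature bound fails. Convexity alone gives a certificate of similar form, in which the gradient is taken over a subpopulation and the discarded mass supplies the relaxation. We show that an adversary can conceal whether such a subpopulation exists.

**Contributions.**

- We determine the minimax error for the optimal hinge risk up to absolute constants, for all $n\ge1$ and $B\ge3$. Knowing the feature distribution and querying labels adaptively does not improve its order (Theorem 3).
- We prove that $\Omega(1/\gamma^2)$ random labels are needed to distinguish margin $\gamma$ from almost no learnability, for all convex surrogates at once (Theorem 2).
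- We show that $O(B)$ labels suffice for the corresponding test when both curvature bounds hold (Theorem 1).

The best earlier lower bounds that we know for the hinge loss, at constant accuracy, have order $B^2/\log B$ for unknown feature distributions and about $B$ for known ones. Figure 1 shows how the results depend on each other.

```
Lemma 1 (gradient certificates) ------> Theorem 1 (test with O(B) labels)
            +
Lemma 2 (hidden certificate) ---------> Theorem 2 (separable or not learnable)
            +
Lemma 3 (adaptive queries) -----------> Theorem 3 (minimax rate)
```
*Figure 1: Each theorem uses the lemmas on and above its row.*

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops the certificates, Section 5 defines the estimation problem, and Section 6 states the theorems. Section 7 concludes. The appendices contain further credits, background facts, all proofs and a notation table.

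## 2. Related Work

### 2.1 Estimating Learnability

Dicker (2014) and Verzelen and Gassiat (2018) estimate the explained variance of Gaussian linear models. Kong and Valiant (2018) treat unknown covariance and agnostic labels. Chen, Liu and Mukherjee (2024) study generalized linear models under distributional assumptions.

Kong and Valiant also prove an $\Omega(d)$ bound for regression with unknown covariance and unrestricted weights. Lee et al. (2023) prove related bounds for contextual bandits. These are bounds in terms of dimension, and they do not determine the dependence on the norm or the margin.

### 2.2 Testing versus Learning

Support size can be estimated with a logarithmic saving over learning, and with no larger saving (Valiant and Valiant, 2011). Encoding symbols as basis vectors turns their lower bound into the $B^2/\log B$ bound mentioned above. That argument hides the feature distribution, so it does not apply when this distribution is known.

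The lower bounds of Blais, Ferreira Pinto and Harms (2021) and Chen and Patel (2022) for testing halfspaces are linear in the dimension up to logarithms. They concern the zero-one loss. Balcan et al. (2012) and Blum and Hu (2018) study testing and estimation when unlabelled data are cheap, and find large savings for several classes.

### 2.3 Extensions of Convexity and Smoothness

Quadratic bounds with additive slack appear in the inexact oracles of Devolder, Glineur and Nesterov (2014). Qi, Gong and Li (2024) allow general norm powers and apply the resulting gradient bounds to the training of neural networks. They do not consider statistical estimation of the optimal risk.

## 3. Preliminary

### 3.1 Notations

- All norms are Euclidean, and $e_i$ denotes a standard basis vector.
- $\mathrm{TV}$ denotes total variation distance.
- A *subpopulation* of a distribution $P$ is a nonnegative measure $P'\le P$. Its total mass is $|P'|$.

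### 3.2 Basic Setting

**Instance Space.** An example $(x,y)\sim P$ has $\|x\|\le1$ and $y\in\{-1,1\}$. The dimension is finite but unrestricted.

**Loss.** A loss is a convex function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at $0$ and scaled so that $\ell'(0)=-1$. The main examples are the hinge loss $(1-t)_+$ and the logistic loss $2\log(1+e^{-t})$.

**Risk and Gain.** For $B\in(0,\infty]$, define
$$
\mathcal L(\theta)=\mathbb E\,\ell(y\langle\theta,x\rangle),\qquad
\mathcal L_B^*=\inf_{\|\theta\|\le B}\mathcal L(\theta),\qquad
G_B=\ell(0)-\mathcal L_B^* .
$$
The *gain* $G_B$ is the excess risk of the zero predictor.

**Gradient Norm.** Let $g=\mathbb E[yx]=-\nabla\mathcal L(0)$ and $\Sigma=\mathbb E[xx^\top]$. For $\rho>0$, put $Q_\rho=g^\top(\Sigma+\rho I)^{-1}g$.

## 4. Gradient Certificates with Additive Relaxation

### 4.1 From Gradients to the Optimal Risk

**Definition 1.** Let $k_\phi,k_\Phi>0$ and $c\ge0$.

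- **Condition 1:** $\ell(t)-\ell(0)+t\ge\frac{k_\phi}{2}t^2-c$ for all $t$.
- **Condition 2:** $\ell(t)-\ell(0)+t\le\frac{k_\Phi}{2}t^2+c$ for all $t$.

These are the $\mathcal H(\phi,c)$-convexity and $\mathcal H(\Phi,c)$-smoothness of Qi, Gong and Li with quadratic $\phi$ and $\Phi$, imposed only at the base point $0$. The hinge and logistic losses satisfy Condition 2 with $k_\Phi=1/2$ and $c=0$. They violate Condition 1 for every choice of constants.

**Lemma 1 (Gradient certificates).**

1. For any loss, any subpopulation $P'$ and $g'=\int yx\,dP'$,
$$\mathcal L(\theta)\ge\ell(0)|P'|-\langle g',\theta\rangle\quad\text{for all }\theta.$$
In particular, $G_B\le B\|g'\|+\ell(0)(1-|P'|)$ for finite $B$.
2. Under Condition 1, $G_B\le Q_\rho/(2k_\phi)+k_\phi\rho B^2/2+c$.
3. Under Condition 2, $G_\infty\ge Q_\rho/(2k_\Phi)-c$.

The proof is in Appendix C.1. Parts 2 and 3 involve a single gradient, whereas part 1 requires a search over subpopulations.

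### 4.2 Hiding a Certificate

The next lemma is our main construction. A word $u\in\{-1,1\}^d$ will determine the unknown labels. The vectors $p_j$ will be examples whose labels are public.

**Lemma 2 (Hidden certificate).** Let $\alpha=2^{-20}$. There is an absolute constant $C\ge1$ such that, for every real $D\ge32$, there exist

- an integer $d\in[D,2D]$ and two distributions $U_+,U_-$ on $\{-1,1\}^d$,
- finitely many vectors $p_j$ of norm at most $1$ in a Euclidean space containing $\mathbb R^d$, and
- weights $m_j>0$ with $\sum_jm_j\le C$,

with the following properties.

1. For every $u$ in the support of $U_+$, there is $\theta_u$ with $\|\theta_u\|\le C\sqrt d$ such that $u_i\langle\theta_u,e_i\rangle\ge1$ for all $i\le d$ and $\langle\theta_u,p_j\rangle\ge1$ for all $j$.
2. For every $u$ in the support of $U_-$, there is an index set $J(u)$ with
$$\frac ud+\sum_{j\in J(u)}m_jp_j=0 .$$
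The total $\bar m=\sum_{j\in J(u)}m_j$ does not depend on $u$.
3. Let $R\subseteq\{1,\dots,d\}$ contain each index independently with probability $\alpha$. The laws of $(R,u_R)$ under $U_+$ and $U_-$ are within total variation distance $0.01$.

The proof is in Appendix C.2. The word $u$ shares one secret bit down a tree. The inequalities $\langle\theta,p_j\rangle\ge0$ encode a dynamic program that forces $\theta$ to have nonpositive correlation with every word from $U_-$.

The difficulty is that the tree has unbounded depth, so we cannot afford to lose a constant factor per level. We let the alphabet double at each level, which makes the losses in correlation summable. The number of nodes falls faster than the alphabet grows, which keeps the total weight and the normalized norm bounded.

## 5. Formulation of the Estimation Problem

**Definition 2.** A possibly randomized procedure with budget $n$ has one of three kinds of access to $P$.

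- **Samples:** it receives $n$ independent examples.
- **Known features:** it also knows the distribution of $x$ exactly.
- **Queries:** it knows the distribution of $x$ and adaptively requests the labels of $n$ points in its support.

Each kind of access can simulate those listed before it. A procedure has *accuracy* $\varepsilon$ if, for every $P$, its output is within $\varepsilon$ of $\mathcal L_B^*$ with probability at least $2/3$. The infimum of the achievable accuracies is $\varepsilon^*(n,B)$.

## 6. Label Complexity of Estimating Learnability

### 6.1 Losses with Both Curvature Bounds

**Theorem 1.** Suppose Conditions 1 and 2 hold, and let $\Delta,\delta\ge0$ satisfy
$$\tau:=k_\phi(\Delta-c)-k_\Phi(\delta+c)>0 .$$
With known features, any budget
$$n\ge\max\{2,\ 96\,\tau^{-2},\ 5k_\phi B\,\tau^{-3/2}\}$$
suffices to distinguish $G_B\ge\Delta$ from $G_\infty\le\delta$ with probability at least $2/3$.

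The proof is in Appendix C.3. The test subtracts the average squared per-example gradient norm from a multiple of the squared norm of the average gradient. Apart from the ridge term, this is the statistic that Kong and Valiant use for known covariance. Lemma 1 transfers it to every loss with both curvature bounds.

### 6.2 Separable Data versus Data That Cannot Be Learned

For classification losses, the same kind of test costs quadratically more.

**Theorem 2.** There is an absolute constant $c_0>0$ such that the following holds. Let $0<\delta\le1/2$, $\gamma>0$ and $1\le n\le c_0\delta^2/\gamma^2$. There are finite families $\mathcal P_+$ and $\mathcal P_-$ of distributions, with deterministic labels and one common feature distribution, such that:

1. Every $P\in\mathcal P_+$ has a unit vector $\theta$ with $y\langle\theta,x\rangle\ge\gamma$ almost surely.
2. Every $P\in\mathcal P_-$ satisfies $\mathcal L(\theta)\ge(1-\delta)\ell(0)$ for every loss $\ell$ and every $\theta$, of any norm.
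3. No test based on $n$ random examples identifies the family with probability at least $2/3$ for every member.

The proof is in Appendix C.4.

**Corollary 1.** Let $\ell$ be nonincreasing with $\inf\ell=0$, and fix $\varepsilon<\ell(0)/2$. Accuracy $\varepsilon$ requires $\Omega(B^2)$ random labels, even with known features.

To see this, choose $t_1>0$ and $\delta\in(0,1/2]$ with $\ell(t_1)+2\varepsilon<(1-\delta)\ell(0)$, and take $\gamma=t_1/B$. The constant output $\ell(0)/2$ already has accuracy $\ell(0)/2$. Thus $o(B^2)$ labels give no asymptotic improvement over using no data.

For losses that grow quadratically, a single rare example can already force such a bound. The interest lies in Lipschitz losses, where mass $o(1/B)$ is negligible and $O(B^2)$ examples suffice by Fact 1 in Appendix B.

### 6.3 The Minimax Rate, with or without Queries

**Theorem 3.**

1. For the hinge loss there is an absolute constant $c_1>0$ such that, for all $B\ge3$ and $n\ge1$, and for each of the three kinds of access,
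$$c_1\min\Big\{1,\frac B{\sqrt n}\Big\}\ \le\ \varepsilon^*(n,B)\ \le\ \min\Big\{\frac12,\frac{12B}{\sqrt n}\Big\}.$$
2. Let $\ell$ be nonincreasing and satisfy Condition 2 with $c=0$, as the logistic loss does. There are $\varepsilon_\ell,c_\ell>0$ such that no procedure with $1\le n\le c_\ell B^2$ queries has accuracy $\varepsilon_\ell$.

Both lower bounds hold for distributions with deterministic labels.

The proof is in Appendix C.5. For all sufficiently small $\varepsilon$, estimating the optimal hinge risk therefore takes $\Theta(B^2/\varepsilon^2)$ labels. This many labels also suffice to find a predictor whose risk is within $\varepsilon$ of the optimum.

## 7. Conclusion

With known features and curvature bounded on both sides, one gradient norm distinguishes large from small gains using $O(B)$ labels. For the hinge and logistic losses, the certifying gradient may belong to a hidden subpopulation, and estimation costs as much as learning. This answers the distribution-free, norm-bounded form of the question of Kong and Valiant in the negative for these losses.

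Our results concern surrogate risk. The distributions in $\mathcal P_-$ admit classifiers with zero-one error at most $\delta$, so we do not settle margin testing under the zero-one loss. We also do not determine the dependence on $\varepsilon$ for the logistic loss. The constants have not been optimized.

## Appendix A. Other Related Works

Lemma 2 combines polynomial secret sharing (Shamir, 1979) with code concatenation (Forney, 1966). Mossel (2001) used polynomial secret sharing on trees in the study of reconstruction. Writing a dynamic program as linear inequalities is classical (Martin, Rardin and Campbell, 1990). The new step is to realize these inequalities as bounded examples, with bounded total weight and margin of order $1/\sqrt d$.

Diakonikolas, Kane and Stewart (2017) showed that contamination can raise the cost of Gaussian mean testing from $\sqrt d$ to $d$. That phenomenon resembles Theorem 2, whose positive instances must in addition be exactly separable. Lemma 3 is a matrix version of adaptive Gaussian composition, as studied in differential privacy (Smith and Thakurta, 2022).

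Alishahi et al. (2026) bound the size of weighted samples that approximate regularized classification objectives. Our bounds apply to arbitrary estimators of the minimum value.

## Appendix B. Mathematical Background

**Fact 1** (symmetrization and contraction; Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002). If $\ell$ is $1$-Lipschitz and $\widehat{\mathcal L}$ is the empirical risk of $n$ examples, then
$$\mathbb E\sup_{\|\theta\|\le B}|\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|\le4B/\sqrt n.$$

**Fact 2** (a case of Vershynin, 2012, Theorem 5.39). There are absolute constants $\Lambda,c_2>0$ such that, for $n\le d$ independent uniform unit vectors $\omega_i\in\mathbb R^d$, we have $\sum_i\omega_i\omega_i^\top\preceq\Lambda I$ with probability at least $1-2e^{-c_2d}$.

**Fact 3** (Kaas and Buhrman, 1980). A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$.

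**Lemma 3 (Adaptive queries).** Fix $\omega_1,\dots,\omega_N\in\mathbb R^d$ such that $\sum_{i\in A}\omega_i\omega_i^\top\preceq\Lambda I$ whenever $|A|=n$. Let
$$Y_i=\langle\omega_i,u\rangle+\sigma\xi_i,\qquad\sigma=\sqrt\Lambda/\alpha,$$
with independent standard normal $\xi_i$. For any procedure that adaptively observes at most $n$ of the $Y_i$, the transcripts under $u\sim U_+$ and $u\sim U_-$ are within total variation distance $0.01$.

The proof is in Appendix C.6.

## Appendix C. Proofs

### C.1 Proof of Lemma 1

For part 1, integrate the tangent bound $\ell(t)\ge\ell(0)-t$ against $P'$, and use $\ell\ge0$ on $P-P'$.

Write $\Sigma_\rho=\Sigma+\rho I$. For $\|\theta\|\le B$, Condition 1 gives
$$
\ell(0)-\mathcal L(\theta)\le\langle g,\theta\rangle-\frac{k_\phi}2\theta^\top\Sigma_\rho\theta+\frac{k_\phi\rho B^2}2+c .
$$
The maximum of the first two terms over all $\theta$ is $Q_\rho/(2k_\phi)$. This proves part 2.

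Condition 2 gives
$$\ell(0)-\mathcal L(\theta)\ge\langle g,\theta\rangle-\frac{k_\Phi}2\theta^\top\Sigma_\rho\theta-c.$$
Taking $\theta=\Sigma_\rho^{-1}g/k_\Phi$ proves part 3. ∎

### C.2 Proof of Lemma 2

**Parameters.** For $s\ge0$, put
$$q_s=2^{s+5},\qquad d_0=32,\qquad d_{s+1}=q_sd_s,\qquad w_s=d_s^{1/4},$$
and set $w_{-1}=1$. We have $\sum_s1/q_s=1/16$. Since $d_s\ge2^{s^2/2}$,
$$
\sum_{s\ge0}\frac{q_s^2}{w_{s-1}}<\infty,\qquad
\sum_{s\ge0}\frac{q_s}{\sqrt{d_s}}<\infty,\qquad
\inf_{s\ge0}\frac{w_{s-1}}{q_s}>0. \tag{1}
$$
Choose $\bar s$ with $d_{\bar s}\le D<d_{\bar s+1}$, and let $d=\lceil D/d_{\bar s}\rceil d_{\bar s}$. Then $d\in[D,2D]$.

Let $\mathbb F_s$ be the field with $q_s$ elements. Build a forest with $d/d_{\bar s}\le q_{\bar s}$ roots at level $\bar s$. Each node $v$ at level $s\ge1$ has children $v_i$ at level $s-1$, indexed by $i\in\mathbb F_{s-1}$. Level $s$ has $d/d_s$ nodes. Each leaf, at level $0$, owns a block of $32$ coordinates of $\mathbb R^d$, indexed by $\mathbb F_0$.

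**The words.** For each $s\ge1$, fix an injection $a\mapsto(a',a'')$ from $\mathbb F_s$ into $\mathbb F_{s-1}^2$. For $b,i\in\mathbb F_{s-1}$, define
$$\pi(a,b,i)=b+a'i+a''i^2 .$$
We use two properties of this map.

- **(P1)** For fixed $a$ and $i$, the value $\pi(a,b,i)$ is uniform when $b$ is uniform.
- **(P2)** If $a\ne\tilde a$, then for any $b,\tilde b$ we have $\pi(a,b,i)=\pi(\tilde a,\tilde b,i)$ for at most two $i$. Indeed, the difference is a nonzero polynomial of degree at most two.

Assign a symbol $a_v\in\mathbb F_s$ to each node at level $s$, from the top down. All roots receive $1$ under $U_+$ and $0$ under $U_-$. Each internal node draws an independent uniform key $b_v$ and gives its child $v_i$ the symbol $\pi(a_v,b_v,i)$.

For a leaf $v$ and $a\in\mathbb F_0$, let $\chi_{v,a}\in\mathbb R^d$ equal $+1$ at position $a$ of the block of $v$, equal $-1$ at its other $31$ positions, and vanish elsewhere. The word is
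$$u=\sum_{\text{leaves }v}\chi_{v,a_v}.$$

**The public vectors.** For each node $v$ at level $s$ and each $a\in\mathbb F_s$, add a new orthonormal coordinate $e_{v,a}$, and put $f_{v,a}=e_{v,a}/w_s$. Attach the following vectors to the nodes:
$$
\begin{aligned}
h_{v,a}&=f_{v,a}-\tfrac1{32}\chi_{v,a} &&\text{for a leaf }v\text{ and }a\in\mathbb F_0,\\
h_{v,a,b}&=f_{v,a}-\frac1{q_{s-1}}\sum_{i}f_{v_i,\pi(a,b,i)} &&\text{for }v\text{ at level }s\ge1,\ a\in\mathbb F_s,\ b\in\mathbb F_{s-1},\\
h_v&=-f_{v,0} &&\text{for a root }v .
\end{aligned}
$$
A node at level $s$ has at most $q_s^2$ attached vectors, each of norm at most $2/w_{s-1}$. For each such vector $h_j$, define
$$p_j=\frac{w_{s-1}}2\,h_j,\qquad m_j=\frac{2d_s}{d\,w_{s-1}} .$$
Then $\|p_j\|\le1$ and $m_jp_j=(d_s/d)h_j$. The total weight is at most $\sum_s2q_s^2/w_{s-1}$, which is bounded by (1).

**Part 1.** Fix symbols and keys that generate $u$, with all root symbols equal to $1$. Let $\lambda_s=\sum_{j<s}13/q_j$, so that $0\le\lambda_s<1$.

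On the block of a leaf $v$, let $\theta$ equal $95$ at position $a_v$ and $-1$ elsewhere. Then $u_i\langle\theta,e_i\rangle\ge1$ for all $i\le d$. Define the new coordinates of $\theta$ by
$$\langle\theta,f_{v,a}\rangle=\lambda_s-2+6\cdot\mathbf 1\{a=a_v\}\qquad\text{for }v\text{ at level }s.$$
We check each type of attached vector.

- At a leaf, $\langle\theta,\chi_{v,a}\rangle$ equals $126$ if $a=a_v$ and $-66$ otherwise. In both cases $\langle\theta,h_{v,a}\rangle=1/16$.
- At level $s\ge1$ with $a=a_v$, the average over the children is at most $\lambda_{s-1}+4$. Hence $\langle\theta,h_{v,a,b}\rangle\ge13/q_{s-1}$.
- At level $s\ge1$ with $a\ne a_v$, (P2) shows that this average is at most $\lambda_{s-1}-2+12/q_{s-1}$. Hence $\langle\theta,h_{v,a,b}\rangle\ge1/q_{s-1}$.
- At a root, $a_v\ne0$, so $\langle\theta,h_v\rangle=2-\lambda_{\bar s}\ge1$.

Thus every vector at level $s$ satisfies $\langle\theta,p_j\rangle\ge w_{s-1}/(2q_s)$. By (1), this is bounded below by a positive absolute constant.

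Since $|\langle\theta,e_{v,a}\rangle|\le5w_s$, we also have
$$
\|\theta\|^2\le95^2d+\sum_s\frac d{d_s}\,q_s\cdot25w_s^2
=d\Big(95^2+25\sum_s\frac{q_s}{\sqrt{d_s}}\Big).
$$
The last sum is bounded by (1). Multiplying $\theta$ by a sufficiently large absolute constant gives $\theta_u$.

**Part 2.** Fix symbols and keys that generate $u$, with all root symbols equal to $0$. Let $J(u)$ select $h_{v,a_v}$ at each leaf, $h_{v,a_v,b_v}$ at each internal node, and also $h_v$ at each root. Weights depend only on the level, so $\bar m$ does not depend on $u$.

Consider the coefficient of $f_{v,a_v}$ in $\sum_{j\in J(u)}m_jp_j$, for $v$ at level $s$. The first vector selected at $v$ contributes $d_s/d$. If $v$ has a parent, the parent contributes $-d_{s+1}/(dq_s)=-d_s/d$. If $v$ is a root, then $a_v=0$ and $h_v$ contributes $-d_s/d$. No other $f_{v,a}$ appears. All new coordinates therefore cancel, and the sum equals
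$$-\frac{d_0}{32d}\sum_{\text{leaves }v}\chi_{v,a_v}=-\frac ud .$$

**Part 3.** Call a leaf *exposed* if $R$ meets its block. Call an internal node exposed if at least two of its children are exposed.

Fix $R$. We claim that if $v$ is not exposed, the conditional law of the revealed coordinates below $v$, given $a_v$, does not depend on $a_v$. This is clear for a leaf.

For an internal node, the subtrees of the children are independent given the children's symbols. By induction, each unexposed child contributes a fixed law, whatever its symbol. At most one child is exposed, and by (P1) its symbol is uniform for every $a_v$. This proves the claim. The trees are independent, so the total variation distance is at most the probability that some root is exposed.

Let $\alpha_s$ be the probability that a node at level $s$ is exposed. Then $\alpha_0\le32\alpha=q_0^{-3}$. If $\alpha_s\le q_s^{-3}$, independence gives
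$$\alpha_{s+1}\le\tfrac12q_s^2\alpha_s^2\le\tfrac12q_s^{-4}\le q_{s+1}^{-3}.$$
There are at most $q_{\bar s}$ roots. Some root is therefore exposed with probability at most $q_{\bar s}^{-2}\le2^{-10}<0.01$. ∎

### C.3 Proof of Theorem 1

Take $\rho=\tau/(k_\phi B)^2$. If $G_B\ge\Delta$, Lemma 1 gives
$$Q_\rho\ge2k_\phi(\Delta-c)-\tau.$$
If $G_\infty\le\delta$, it gives
$$Q_\rho\le2k_\Phi(\delta+c)=2k_\phi(\Delta-c)-2\tau .$$
It suffices to estimate $Q_\rho$ with error less than $\tau/2$.

The matrix $\Sigma$ is known. Put $z_i=(\Sigma+\rho I)^{-1/2}y_ix_i$ and
$$\widehat Q=\frac{\|\sum_iz_i\|^2-\sum_i\|z_i\|^2}{n(n-1)} .$$
Then $\mathbb E\widehat Q=\|\mathbb Ez_1\|^2=Q_\rho$.

Let $\Gamma=\mathbb Ez_1z_1^\top$. We have $\Gamma\preceq I$, so $\|\mathbb Ez_1\|\le1$ and $\mathbb E\langle z_1,\mathbb Ez_1\rangle^2\le1$. Applying $t^2/(t+\rho)^2\le t/(4\rho)$ to the eigenvalues of $\Sigma$ gives
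$$\mathbb E\langle z_1,z_2\rangle^2=\operatorname{tr}\Gamma^2\le\frac1{4\rho}.$$
The variance formula for a U-statistic of order two now yields
$$
\operatorname{Var}\widehat Q\le\frac4n+\frac1{2\rho\,n(n-1)}
\le\frac4n+\frac{k_\phi^2B^2}{\tau n^2}\le\frac{\tau^2}{12}.
$$
Chebyshev's inequality completes the proof. ∎

### C.4 Proof of Theorem 2

Set $c_0=\alpha/(2C^4)$, $\eta=\delta/C$ and $D=\delta^2/(2C^4\gamma^2)$. Then $D\ge n/\alpha\ge32$, so Lemma 2 applies.

For a word $u$, give weight $1/d$ to each example $(\eta e_i,u_i)$ and weight $\eta m_j$ to each example $(p_j,+1)$. Divide by the total weight $Z\le1+\delta$ to obtain $P_u$. The feature distribution does not depend on $u$. The labels are deterministic, because each $p_j$ has a nonzero component outside $\mathbb R^d$. Let $\mathcal P_\pm$ consist of the $P_u$ with $u$ in the support of $U_\pm$.

**Part 1.** Every example satisfies $y\langle\theta_u,x\rangle\ge\eta$. The margin is therefore at least $\eta/(C\sqrt{2D})=\gamma$.

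**Part 2.** Let $P'$ retain all examples of the first type and those indexed by $J(u)$. Then $|P'|\ge1/Z\ge1-\delta$, and
$$g'=\frac\eta Z\Big(\frac ud+\sum_{j\in J(u)}m_jp_j\Big)=0 .$$
Apply part 1 of Lemma 1.

**Part 3.** We simulate the sample from $(R,u_R)$. If $|R|<n$, report failure. Otherwise, draw $n$ points from the common feature distribution. Those of the first type involve at most $n$ distinct indices. Replace these indices by distinct elements of $R$, chosen uniformly at random, and attach the labels.

The conditional law of $R$ given $|R|\ge n$ is invariant under permutations. So, given success, the output has exactly the law $P_u^{\otimes n}$. Success is independent of $u$, and it has probability at least $1/2$ by Fact 3, since $n\le\alpha d$.

By part 3 of Lemma 2, the two mixtures of $P_u^{\otimes n}$ are within total variation distance $0.02$. A test with success probability $2/3$ would require distance at least $1/3$. ∎

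### C.5 Proof of Theorem 3

**Upper bound.** The optimal hinge risk lies in $[0,1]$, so the output $1/2$ has accuracy $1/2$. By Fact 1 and Markov's inequality, the minimum empirical risk has accuracy $12B/\sqrt n$.

**Constants.** It suffices to prove the lower bounds for query access. Let $\xi$ be standard normal, and set
$$
\sigma=\frac{\sqrt\Lambda}{\alpha},\qquad
\beta_0=\frac3{32}\Pr\Big(|\xi|\le\frac1{2\sigma}\Big),\qquad
M=\Big\lceil\Big(\frac{160C}{\beta_0}\Big)^2\Big\rceil,\qquad
t_0=\frac{\beta_0}{400k_\Phi C^2}.
$$
Choose an absolute constant $K\ge32$ with $K^{-1}\log(eMK)\le c_2/2$ and $2e^{-c_2K/2}\le0.01$.

- For part 1, take $\eta=1$ and $D=\max\{Kn,\ (B/(2Ct_0))^2\}$.
- For part 2, take $\eta=\min\{1,\ t_0\beta_0/(32C\ell(0))\}$ and $D=(\eta B/(2Ct_0))^2$. Define $c_\ell$ by $c_\ell B^2=D/K$.

In both cases $D\ge Kn$. Apply Lemma 2, and put
$$N=Md,\qquad t=\frac{\eta B}{2C\sqrt d}\le t_0 .$$
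In part 1, $t$ is at least an absolute constant times $\min\{1,B/\sqrt n\}$. In part 2, $t\ge t_0/2$.

**The random instance.** Choose a uniform sign, and draw $u$ from the corresponding $U_\pm$. Independently draw uniform unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^d$ and standard normal $\xi_1,\dots,\xi_N$. Fix the labels
$$y_i=\operatorname{sign}(\langle\omega_i,u\rangle+\sigma\xi_i).$$

By rotational symmetry, $\mathbb E[y_i\omega_i\mid u]=\beta u/d$. Here, with $X=\langle\omega_1,u\rangle$,
$$\beta=\mathbb E\big[\,|X|\Pr(\sigma|\xi|\le|X|\mid X)\big],$$
which does not depend on $u$. We have $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives $\Pr(|X|\ge1/2)\ge3/16$. Hence $\beta_0\le\beta\le1$.

Add one more coordinate $e_0$, and form the following weighted examples.

| Type | Feature | Label | Weight |
|---|---|---|---|
| I | $\eta\omega_i$ | $y_i$ | $1/N$ |
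| II | $(p_j+e_0)/2$ | $+1$ | $2\eta\beta m_j$ |
| III | $e_0/2$ | $-1$ | $2\eta\beta\bar m$ |

Divide by the total weight $Z\le1+4C$ to obtain $P$. The features of type I are almost surely distinct, so the labels are a function of the features. The feature distribution is independent of $u$ and the $\xi_i$.

Let $r=N^{-1}\sum_iy_i\omega_i-\beta u/d$, so that $\mathbb E\|r\|^2\le1/N$. For the positive sign, also let $S=N^{-1}\sum_i\langle\theta_u,\omega_i\rangle^2$, so that $\mathbb ES\le C^2$.

Call the instance *good* if $\|r\|\le10/\sqrt N$ and, for the positive sign, $S\le100C^2$. By Markov's inequality this has probability at least $0.98$. A good instance satisfies
$$\eta B\|r\|\le\frac{20Ct}{\sqrt M}\le\frac{t\beta}8 . \tag{2}$$
Put $V=\ell(0)(1+4\eta\beta\bar m)$.

**The negative sign.** Let $P'$ retain types I and III, and the examples of type II indexed by $J(u)$. Then $Z|P'|=1+4\eta\beta\bar m$, and
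$$
Zg'=\eta\Big(\frac{\beta u}d+r\Big)+\eta\beta\sum_{j\in J(u)}m_j(p_j+e_0)-\eta\beta\bar m\,e_0=\eta r .
$$
For a good instance, Lemma 1 and (2) give
$$Z\mathcal L_B^*\ge V-\frac{t\beta}8. \tag{3}$$

**The positive sign.** Let $\theta'=(t/\eta)\theta_u$, which has norm at most $B/2$. Recall that $\langle\theta_u,u\rangle\ge d$. For a good instance, Condition 2 bounds the total weighted loss of type I by
$$
\ell(0)-t\Big\langle\theta_u,\frac{\beta u}d+r\Big\rangle+\frac{k_\Phi}2t^2S
\ \le\ \ell(0)-t\beta+\frac{\eta B\|r\|}2+50k_\Phi C^2t^2
\ \le\ \ell(0)-\frac{3t\beta}4 .
$$
The last step uses (2) and $t\le t_0$.

In part 1, use the predictor $\theta'+2e_0$. Its squared norm is at most $B^2/4+4\le B^2$. The loss of type I is unchanged. Type II has margin at least $1$, so its hinge loss is zero. Type III has hinge loss $2$ and contributes $4\beta\bar m$.

In part 2, use the predictor $\theta'$. Types II and III have nonnegative margins and total weight at most $4\eta C$. They contribute at most $4\eta C\ell(0)\le t_0\beta_0/8\le t\beta/4$.

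In both parts we obtain
$$Z\mathcal L_B^*\le V-\frac{t\beta}2. \tag{4}$$

**Indistinguishability.** The numbers $Z,V,t,\beta$ are deterministic. By (3) and (4), a procedure with accuracy $t\beta/(8Z)$ would recover the sign with probability at least $2/3-0.02>0.64$.

Since $n\le d/K$, we have
$$\binom Nn\le(eMK)^{d/K}\le e^{c_2d/2}.$$
Fact 2 and a union bound show that the hypothesis of Lemma 3 holds with probability at least $0.99$. Condition on such $\omega_1,\dots,\omega_N$, which are independent of the sign, of $u$ and of the $\xi_i$.

The labels of types II and III are public, and each label of type I is a function of $Y_i$. By Lemma 3, the overall probability of recovering the sign is at most $0.5+0.005+0.01<0.52$. So accuracy $t\beta/(8Z)$ is impossible. The lower bounds on $t$, together with $\beta\ge\beta_0$ and $Z\le1+4C$, prove both parts. ∎

### C.6 Proof of Lemma 3

Condition on the internal randomness of the procedure. By adding queries, we may assume that it observes a set $A$ of exactly $n$ distinct indices. At the end, give it one further observation:
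$$Y'=Wu+\sigma\xi',\qquad W=\Big(\Lambda I-\sum_{i\in A}\omega_i\omega_i^\top\Big)^{1/2},$$
where $\xi'$ is a fresh standard Gaussian vector. This cannot decrease the total variation distance.

The enlarged experiment is defined for every $u\in\mathbb R^d$. Multiplying the conditional Gaussian densities shows that its likelihood ratio against $u=0$ is
$$
\exp\Big(\frac{\langle u,T\rangle-\Lambda\|u\|^2/2}{\sigma^2}\Big),
\qquad T=\sum_{i\in A}Y_i\omega_i+WY' .
$$
This ratio integrates to one for every $u$, which identifies the moment generating function of $T$ under $u=0$. Thus $T\sim\mathcal N(0,\sigma^2\Lambda I)$ under $u=0$. By exponential tilting, $T/\Lambda\sim\mathcal N(u,\alpha^{-2}I)$ under $u$.

The likelihood ratios of both mixtures are functions of $T$. Hence the distance between the enlarged transcripts equals the distance between the two laws of $T$.

The laws $\mathcal N(\pm1,\alpha^{-2})$ have total variation distance $\Pr(|\xi|\le\alpha)\le\alpha$. They can therefore be written as $(1-\alpha)\nu+\alpha\nu_\pm$ for probability measures $\nu,\nu_+,\nu_-$. We can generate $T/\Lambda$ from $(R,u_R)$ by drawing coordinate $i$ from $\nu_{u_i}$ if $i\in R$, and from $\nu$ otherwise. Part 3 of Lemma 2 completes the proof. ∎

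## Appendix D. Notation Table

| Symbol | Meaning |
|---|---|
| $B,\ \gamma,\ n$ | norm bound, margin, label budget |
| $\mathcal L_B^*,\ G_B$ | optimal risk, gain over the zero predictor |
| $Q_\rho$ | squared preconditioned gradient norm at zero |
| $k_\phi,\ k_\Phi,\ c$ | curvature bounds and relaxation factor |
| $P',\ g'$ | subpopulation and its negative gradient at zero |
| $U_\pm,\ u$ | laws of the hidden word, and the word |
| $p_j,\ m_j,\ J(u)$ | public vectors, their weights, and the certifying subset |
| $q_s,\ d_s,\ w_s$ | alphabet size, word length below a node, and scale at level $s$ |
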